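# Bootstrapping the Covariance of K-Means Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $b_n$ be the vector of optimal $k$-means centers, $k\ge2$, for $n$ independent observations from a distribution $F$ on $\mathbb R^d$. Under the conditions of Pollard (1982a), assumed throughout, $n^{1/2}(b_n-b)$ has a limit $N(0,\Sigma)$. Jhun (1990) estimated $\Sigma$ by the covariance of bootstrap centers. We determine when such an estimate, computed from $B\to\infty$ resamples of size $m\to\infty$, is consistent. It is consistent in probability for every $F$ satisfying Pollard's conditions if and only if $n\log\min(B,n)=O(m)$ and $m=o(n^2)$. For a single $F$ we give a necessary and sufficient condition, provided that $m$ and $\min(B,m^2)$ vary regularly, the first with positive index. For $m=n$ and $B=\infty$ it reads $x^2(\log x/\log\log x)P(|X|>x)\to0$, and almost sure consistency is equivalent to the corresponding moment condition. In contrast, $n\,\mathrm{Cov}(b_n)\to\Sigma$ if and only if $x^6P(|X|>x)\to0$.

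## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with distribution $F$ on $\mathbb R^d$, and fix $k\ge2$. The $k$-means procedure chooses the centers $b_n=(b_{n1},\dots,b_{nk})$ that minimize $\sum_i\min_j|X_i-a_j|^2$ over $a=(a_1,\dots,a_k)$. Pollard (1982a) proved that $b_n$ is asymptotically normal. The limiting covariance $\Sigma$ is awkward to estimate directly, because it contains integrals of the density over the boundaries between clusters.

Jhun (1990) showed that Efron's (1979) bootstrap reproduces the limit law; see also Arcones and Giné (1992). In the method called "Asymptotic 2", Jhun also estimated $\Sigma$ by the covariance of the bootstrap centers, and judged this estimate by simulation. Weak convergence does not justify it. This paper asks for which distributions, resample sizes and numbers of resamples the estimate is consistent.

Bootstrap variances can fail where bootstrap distributions succeed, as Ghosh, Parr, Singh and Babu (1984) showed for the median. Hahn and Liao (2021) showed that such errors tend to be conservative. Sufficient conditions for moment convergence of M-estimators and their bootstrap versions are due to Nishiyama (2010), Kato (2011) and Cheng (2015). They require the population criterion to grow away from its minimizer on the whole parameter space, quadratically in the root-$n$ case. This never holds for unrestricted $k$-means, whose criterion stays bounded when one center goes to infinity. It is also known that an outlier can take a center for itself (García-Escudero and Gordaliza (1999)), and that this can make $b_n$ inconsistent when the variance is infinite (Blanchard, Jaffe and Zhivotovskiy (2025)).

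Here the variance is finite, and we obtain necessary and sufficient conditions. There are two obstructions.

First, an observation too small to take a center in the sample may take one in a resample, where it can have more weight. The usual remedy for bootstrap failure is to take smaller resamples (Bickel, Götze and van Zwet (1997)), but that makes this problem worse. To cover every $F$ in Pollard's theorem, the resamples must be *larger* than the sample.

Second, a resample of size $n^2$ moves the centers by only about $1/n$. With positive probability no observation is that close to a cluster boundary, and the bootstrap then misses the boundary integrals in $\Sigma$. This resembles the failure of the jackknife for the median (Efron (1979)).

Section 2 gives the exact thresholds. Section 3 treats almost sure convergence and the true covariance, and gives examples. The lemmas are proved in Appendix 1, and the standard results we use are stated in Appendix 2.

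## 2. Consistency

### 2.1 Asymptotic covariance

Write $Q\varphi=\int\varphi\,dQ$, and $Q[\varphi;E]$ for the integral over $E$. Let $F_n$ be the empirical distribution, and put $G(t)=P(|X|^2>t)$. Let $A_j(a)$ be the set of points whose nearest center is $a_j$, with ties given to the smallest index. Define

$$\psi(x,a)=\min_j|x-a_j|^2,\qquad \Delta(x,a)=\big(-2(x-a_j)1_{A_j(a)}(x)\big)_{j\le k},\qquad W(a)=F\psi(\cdot,a).$$

Pollard's conditions are the following.

(i) The minimizer $b$ of $W$ is unique up to relabelling.

(ii) $F|x|^2<\infty$.

(iii) $F$ has a continuous density $f$.

(iv) $f(x)\le g(|x|)$ for some $g$ with $\int_0^\infty r^dg(r)\,dr<\infty$.

(v) The Hessian $\Gamma$ of $W$ at $b$ is positive definite.

Under (ii)–(iv), wherever the centers are distinct, $W$ is twice continuously differentiable with gradient $F\Delta(\cdot,a)$ (Pollard (1982a)). Let $D$ be block diagonal with blocks $2F(A_j(b))I_d$. Then

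$$h'\Gamma h=h'Dh-2\sum_{i<j}|b_i-b_j|^{-1}\int_{F_{ij}}\{(x-b_i)'h_i-(x-b_j)'h_j\}^2f(x)\,d\sigma(x),\tag{1}$$

where $F_{ij}$ is the face common to cells $i$ and $j$, and $\sigma$ is surface measure. Call $F$ *separated* if $f$ vanishes on the boundaries of the cells $A_j(b)$. By (1), $\Gamma\le D$, with equality exactly when $F$ is separated. The matrix $V=F\Delta(\cdot,b)\Delta(\cdot,b)'$ is positive definite. We label $b_n$ so that it is closest to $b$.

**Theorem 1 (Pollard (1982a)).** *Under (i)–(v), $n^{1/2}(b_n-b)$ converges weakly to $N(0,\Sigma)$, where $\Sigma=\Gamma^{-1}V\Gamma^{-1}$.*

### 2.2 Bootstrap estimate

Draw $m$ observations with replacement from $F_n$. Let $b^*$ be their optimal centers, labelled to be closest to $b_n$. If the optimum is not unique, take any measurable choice with centers in the convex hull of the resample. From $B$ independent repetitions, with average $\bar b^*$, form

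$$\hat\Sigma=\frac mB\sum_{s=1}^B(b^*_s-\bar b^*)(b^*_s-\bar b^*)'.\tag{2}$$

For $B=\infty$ put $\hat\Sigma=m\,\mathrm{Cov}^*(b^*)$. The star on $\mathrm{Cov}^*$, $P^*$ and $E^*$ refers to resampling given the data.

Throughout, $m=m_n\to\infty$ and $B=B_n\to\infty$ are nonrandom, and $B=\infty$ is allowed. Define

$$\begin{gathered}\beta=\min(B,m^2),\qquad \ell=\log\beta,\qquad u=n\ell/m,\\ J=\max\Big\{1,\frac{\ell}{\log(e+u)}\Big\},\qquad \tau=m/J,\qquad \nu=\min(n,m\beta).\end{gathered}\tag{3}$$

Informally, only resampling events of probability at least $1/\beta$ affect $\hat\Sigma$. For $u\ge1$, such an event produces at most of order $J$ copies of a given observation; this is the maximum-load scale of occupancy problems (Raab and Steger (1998)). The number $\tau$ is the squared length at which $J$ copies take a center, and $\nu$ is the order of the number of observations seen in $\beta$ resamples.

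**Theorem 2 (Main result).** *Assume (i)–(v). Let $m_n$ be regularly varying with positive index, and let $\beta_n$ be regularly varying. Then $\hat\Sigma\to\Sigma$ in probability if and only if both*

$$\nu\,P(|X|^2>\tau)\to0\tag{4}$$

*and*

$$m=o(n^2)\quad\text{or}\quad F\text{ is separated}.\tag{5}$$

**Proof.** We first summarize what is needed from Appendix 1. Let $Q_n$ be nonrandom distributions converging to $F$ weakly and in second moment, with optimal centers $a_n\to b$. Put $w_n(h)=Q_n\{\psi(\cdot,a_n+h)-\psi(\cdot,a_n)\}$. We say that $Q_n$ *has curvature* $M$, a positive definite matrix, if

$$\begin{aligned}&m\,w_n(t/\sqrt m)\to t'Mt/2&&\text{uniformly for bounded }t,\\&w_n(h)\ge c_0|h|^2&&\text{for }m^{-1/2}\le|h|\le\eta\text{ and large }n.\end{aligned}\tag{6}$$

The positive constants $c_0$, $\eta$ and $\kappa\le1/6$ depend only on $F$ and are fixed in Appendix 1. Put $\theta=\ell/(2\kappa m)$. Lemma 3(a) states that, for resampling from $Q_n$, we have $\hat\Sigma\to M^{-1}VM^{-1}$ under (6) and the conditions

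$$m\,Q_n[e^{\theta|x|^2};\,1/\theta<|x|^2\le\kappa m]=o(\ell),\tag{7}$$

$$m\beta\,Q_n(|x|^2>\kappa m)+1_{\{B>m^2\}}\,m^2Q_n[|x|^2;\,|x|^2>\kappa m]\to0.\tag{8}$$

For large $n$, both left sides vanish if $Q_n$ is carried by $\{|x|^2\le1/\theta\}$. We apply these results to realizations of $F_n$, passing to subsequences to turn convergence in probability into almost sure convergence.

The sequences $\tau_n$ and $\nu_n$ are regularly varying with positive indices. By Proposition 3 there is a regularly varying function $q$, of some index $-\alpha<0$, with $q(\tau_n)\sim1/\nu_n$. Since $G$ is monotone and $\tau_{n+1}/\tau_n\to1$, for any fixed $s>0$ the condition $\nu G(s\tau)\to0$ is equivalent to $G(t)=o(q(t))$. In particular it does not depend on $s$.

*Step 1: sufficiency.* By (5) and Lemma 7(a), the curvature is $\Gamma$. It remains to verify (7) and (8) in probability for $Q_n=F_n$. We have $\theta\tau=\min\{\ell,\log(e+u)\}/(2\kappa)\ge1$ and $1/\theta\to\infty$. So (4) and Potter's bound give

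$$\nu\,G(1/\theta)=o\big((\theta\tau)^{\alpha+1}\big).\tag{9}$$

Consider first the $n$ with $\nu=n$. Then $\max_i|X_i|^2=o_P(\tau)$. Since $\tau\le m$, the left side of (8) vanishes with probability tending to one. Also, with probability tending to one, $e^{\theta|X_i|^2}\le(e+u)^{1/2}$ for all $i$. The left side of (7) is then at most

$$\ell N(e+u)^{1/2}/u,\qquad N=\#\{i:|X_i|^2>1/\theta\}.$$

By (9), $EN=o(\log^{\alpha+1}(e+u))$. The bound is therefore $o_P(\ell)$ when $u\ge1$. When $u<1$, it is zero with probability tending to one.

Consider next the $n$ with $\nu=m\beta<n$. Then $u>\beta$, so $\tau=m$. By (9), the expectation of the left side of (7) is at most

$$m\beta^{1/2}G(1/\theta)=o(\beta^{-1/2}\ell^{\alpha+1}).$$

The first term of (8) has expectation $\nu G(\kappa\tau)\to0$. If the second term is present for infinitely many of these $n$, then $\nu=\tau^3$ for them, which forces $\alpha=3$. By Karamata's theorem its expectation is $o(m^3q(m))=o(1)$. This proves sufficiency.

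*Step 2: necessity of (4).* This step and the next do not use regular variation. Put $v=1+F|x|^2$ and $K=64v$. We show that consistency implies

$$\nu\,G(K\tau)\to0.\tag{10}$$

Suppose that $\nu G(K\tau)\ge c>0$ along a subsequence. We have $\tau\ge m/(2\log m)\to\infty$ and $tG(t)\to0$. Since $\nu\le n$, it follows that $\tau=o(n)$, and hence $m=o(n^2)$, along the subsequence.

Let $\pi=P^*(|b^*-b_n|^2\ge\tau)$ and $r=\lceil J/8\rceil$, so that $K\tau\ge8vm/r$. Almost surely, for large $n$, we have $F_n|x|^2\le v$, and $|b^*|>(K\tau)^{1/2}/2$ implies $|b^*-b_n|^2\ge\tau$. Lemma 4 therefore gives lower bounds for $\pi$. We may assume that one of the following cases holds along the whole subsequence.

Suppose $J\le8$, so that $r=1$. Let $p=F_n(|x|^2>K\tau)$. The binomial variable $np$ has mean at least $c$. By Proposition 4, $p\ge G(K\tau)/2$ with probability bounded away from zero. Also $mp\to0$ in probability, since $K\tau\ge8vm$. Hence, with probability bounded away from zero, $\pi\ge mp/4$ and

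$$\min(B,m\tau)\,\pi\ge\frac\beta8\cdot\frac{mG(K\tau)}8\ge\frac c{64}.$$

Suppose $J>8$. Then $r\le J/4\le\ell$. Also $\tau/n=u^{-1}\log(e+u)\to0$, so $u\to\infty$. With probability at least $1-e^{-c}$, some observation has $|X_i|^2>K\tau$. Applying Lemma 4 to this point gives, for large $n$,

$$\pi\ge\frac12\Big(\frac m{rn}\Big)^re^{-2m/n}\ge\frac12(e+u)^{-J/4}\beta^{-2/u}\ge\beta^{-1/2}.\tag{11}$$

Then $\min(B,m\tau)\pi\ge\beta^{1/2}/\ell\to\infty$.

If $\hat\Sigma$ were consistent, Lemma 7(a) would give a further subsequence along which, almost surely, $F_n$ has curvature $\Gamma$ and $\hat\Sigma\to\Sigma$ in $P^*$-probability. With positive probability, $\min(B,m\tau)\pi\ge c/64$ infinitely often along it. This contradicts Lemma 3(b), and proves (10).

*Step 3: necessity of (5).* Suppose that $F$ is not separated, that $m\ge cn^2$ along a subsequence, and that $\hat\Sigma$ is consistent. By Lemma 7(b), for every large integer $L$ the following event has probability bounded away from zero as $n\to\infty$:

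$$w_n(h)=\sum_jF_n(A_j(b_n))|h_j|^2\ \text{ for }|h|\le L/n,\qquad w_n(h)\ge c_0|h|^2\ \text{ for }|h|\le\eta.$$

For each $L$, choose $n=n_L$ in the subsequence, increasing with $L$, and a sample in this event for which

$$d_2(F_n,F),\qquad \max_i|X_i|^2/n,\qquad P^*(\|\hat\Sigma-\Sigma\|>1/L)$$

are all at most $1/L$. Here $d_2$ is the Mallows distance. The choice is possible because, for fixed $L$, all three quantities tend to zero in probability.

The chosen empirical distributions form a nonrandom sequence. It has curvature $D$, because $\sqrt m\,L/n\to\infty$. It satisfies (7) and (8), because $1/\theta\ge n$ for large $n$. Lemma 3(a) now gives $\Sigma=D^{-1}VD^{-1}$. But $0<\Gamma\le D$ and $\Gamma\ne D$ imply $\det\Gamma<\det D$, so these two matrices have different determinants. ∎

The next theorem places no regularity condition on $m$ and $B$.

**Theorem 3.** *Fix $d\ge1$, $k\ge2$ and sequences $m\to\infty$, $B\to\infty$. Then $\hat\Sigma\to\Sigma$ in probability for every $F$ satisfying (i)–(v) if and only if*

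$$n\log\min(B,n)=O(m)\qquad\text{and}\qquad m=o(n^2).\tag{12}$$

**Proof.** Lemma 8, with a normal component, gives an $F$ that satisfies (i)–(v) and is not separated. By Step 3, $m=o(n^2)$ is necessary, and we assume it from now on.

The first condition in (12) is then equivalent to $u=O(1)$. Indeed, either one implies $n\le m\le n^2$ for large $n$, and in that range $\log\min(B,n)\le\ell\le4\log\min(B,n)$.

If $u=O(1)$, then $\theta=O(1/n)$. Since $\max_i|X_i|^2=o_P(n)$, the left sides of (7) and (8) vanish with probability tending to one. Lemmas 3(a) and 7(a) give consistency.

If $u\to\infty$ along a subsequence, then along it

$$\tau/\nu\le\max\{u^{-1}\log(e+u),\ 1/\beta\}\to0.$$

Choose $n_i\to\infty$ with $\tau_{n_i}\ge1$ and $\tau_{n_i}/\nu_{n_i}\le4^{-i}$. Let $U_i$ be a spherically symmetric law with a continuous density supported in $\{i\tau_{n_i}<|x|^2<2i\tau_{n_i}\}$. Normalize $\sum_iU_i/\nu_{n_i}$ to a probability measure. It has a continuous density and a finite second moment, so by Lemma 8 it is a mixture component of some $F$ satisfying (i)–(v). For this $F$, $\nu_{n_i}G(K\tau_{n_i})$ is bounded away from zero for $i\ge K$. Thus (10) fails, and $\hat\Sigma$ is inconsistent. ∎

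In particular, with $m\le n$ the estimate fails for some $F$, however slowly or quickly $B$ grows. With $m=\lceil n\log n\rceil$ and any $B\to\infty$, the ellipsoids based on $n(b_n-b)'\hat\Sigma^{-1}(b_n-b)$ and $\chi^2_{kd}$ quantiles have the correct asymptotic level under (i)–(v) alone.

## 3. The ordinary bootstrap

### 3.1 Almost sure consistency

Put $\lambda(t)=\log t/\log\log t$ for $t\ge e^e$, and $\lambda(t)=e$ for smaller $t$.

**Theorem 4.** *Assume (i)–(v), and let $m=n$ and $B=\infty$. If $E|X|^2\lambda(|X|^2)<\infty$, then $\hat\Sigma\to\Sigma$ almost surely. Otherwise $\limsup\operatorname{tr}\hat\Sigma=\infty$ almost surely.*

**Proof.** Here $u=\ell=2\log n$ and $\tau\sim n/(2\lambda(n))$, so $\tau\lambda(\tau)\sim n/2$. For each $s>0$, the moment condition is therefore equivalent to $\sum_nG(s\tau_n)<\infty$.

If it fails, then almost surely $|X_n|^2>K\tau_n$ infinitely often. For large such $n$, (11) gives $\pi\ge1/n$. Writing the variance as half the mean squared distance between two independent copies, we get

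$$\operatorname{tr}\hat\Sigma\ge P^*(|b^*-b_n|\le\eta)\;\pi\,n(\sqrt\tau-\eta)^2.$$

By Lemma 1 this tends to infinity along these $n$.

Now let the moment be finite. By the Borel–Cantelli lemma, $\max_{i\le n}|X_i|^2=o(\tau)$ almost surely. This gives (8), and $e^{\theta|X_i|^2}\le(e+\ell)^{1/2}$ for all $i\le n$ and large $n$. The number of $i\le n$ with $|X_i|^2>1/\theta$ is at most

$$\frac{\theta}{\lambda(1/\theta)}\sum_{i\le n}|X_i|^2\lambda(|X_i|^2)=O(\log\log n)$$

almost surely. Hence (7) holds almost surely.

To obtain (6), we show that almost surely

$$\sup_{|a-b|\le2\eta}|(F_n-F)\Delta(\cdot,a)|=O(n^{-2/5}),\tag{13}$$

$$\sup_{|a-b|\le n^{-1/3}}|(F_n-F)\{\Delta(\cdot,a)-\Delta(\cdot,b)\}|=o(n^{-1/2}).\tag{14}$$

Let $N$ run through the powers of 2, and consider $N/2<n\le N$. For a fixed class of functions, $n\sup_\varphi|(F_n-F)\varphi|$ is a submartingale. For the class in (13), Doob's inequality and Proposition 1 show that it exceeds $N^{3/5}$ for some $n\le N$ with probability $O(N^{-1/5})$. These probabilities are summable, which proves (13).

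For (14) we use the notation $H$ and $S$ of Appendix 1. Multiply the functions by $\chi_N=1\{|x|^2\le N/\lambda(N)\}$. Almost surely this leaves their values at $X_1,\dots,X_N$ unchanged for large $N$. It changes their expectations by $O((N\lambda(N))^{-1/2})$. With $r=2N^{-1/3}$, (16) gives the envelope $U=(2r+CH1_{S(b,r)})\chi_N$ for $|a-b|\le r$. Lemma 5 and the moment condition give

$$FU^2\le CrN^{1/6}+CF[H^2;H^2>N^{1/6}]\le C/\lambda(N),\qquad FU^4/N\le C/\lambda(N)^2.$$

By the fourth-moment bound in Proposition 1, the submartingale exceeds $\zeta\sqrt N$ for some $n\le N$ with probability $O(\zeta^{-4}\lambda(N)^{-2})$. This is summable for each $\zeta>0$, and (14) follows.

Since $F_n\Delta(\cdot,b_n)=0$, (13) and (v) give $|b_n-b|=O(n^{-2/5})$. Consider the remainder $R$ defined in (15). By (14), $(F_n-F)R(\cdot,b_n,h)=o(n^{-1/2})|h|$ uniformly for $|h|\le n^{-1/3}/2$. By (13), it is $O(n^{-2/5})|h|=o(|h|^2)$ uniformly for $n^{-1/3}/2\le|h|\le\eta$. Together with (17), this shows that $F_n$ almost surely has curvature $\Gamma$. Apply Lemma 3(a). ∎

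### 3.2 Bootstrap covariance versus true covariance

**Theorem 5.** *Under (i)–(v), $n\,\mathrm{Cov}(b_n)\to\Sigma$ if and only if $x^6P(|X|>x)\to0$. If $x^6P(|X|>x)\to\infty$, then $n\operatorname{tr}\mathrm{Cov}(b_n)\to\infty$.*

**Proof.** Apply Lemma 3 with $Q_n=F$, $m=n$ and $B=\infty$. Then $\hat\Sigma$ becomes $n\,\mathrm{Cov}(b_n)$, and the curvature is $\Gamma$ by (17).

If $t^3G(t)\to0$, the left side of (7) is at most $n^2G(1/\theta)=o(\ell^3/n)$. Condition (8) follows by integrating the tail.

Otherwise $n^3G(8vn)\ge c>0$ along a subsequence. Lemma 4 with $r=1$ gives $P(|b_n-b|^2\ge n)\ge nG(8vn)/4$ for large $n$. By Lemma 3(b), $n\operatorname{tr}\mathrm{Cov}(b_n)\ge\operatorname{tr}\Sigma+c/16$ eventually along the subsequence. If $t^3G(t)\to\infty$, this holds along the full sequence for every $c$. ∎

### 3.3 Examples

Table 1 evaluates (4) in several cases. Integer parts are omitted, $\delta>0$, and $0<\gamma<1$.

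*Table 1. Necessary and sufficient conditions for consistency in probability, under (i)–(v).*

| $m$ | $B$ | Condition |
|---|---|---|
| $n^\gamma$ | $\infty$ | $x^{\min(2/\gamma,\,6)}P(\lvert X\rvert>x)\to0$ |
| $n^\gamma$ | $n^\delta$ | $x^{\min(2/\gamma,\,2+2\delta/\gamma,\,6)}P(\lvert X\rvert>x)\to0$ |
| $n$ | $n^\delta$ or $\infty$ | $x^2\lambda(x)P(\lvert X\rvert>x)\to0$ |
| $n\log n$ | any $B\to\infty$ | none (Theorem 3) |
| $n^2$ | $n^\delta$ or $\infty$ | $F$ is separated |

By Lemma 8, the tails in the first two examples occur among distributions satisfying (i)–(v), for every $d$ and $k$.

**Example 1.** Let $P(|X|>x)$ be of exact order $x^{-p}$, with $2<p<6$, and take $B=\infty$. With $m=n$, the estimate converges to $\Sigma$ almost surely, although $n\operatorname{tr}\mathrm{Cov}(b_n)\to\infty$. With $m=n^\gamma$ and $\gamma<1$, it is consistent in probability exactly when $\gamma>2/p$.

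**Example 2.** Let $P(|X|>x)$ be of exact order $(x\log x)^{-2}$, and take $m=n$, $B=\infty$. Then $\hat\Sigma\to\Sigma$ in probability, but $\hat\Sigma$ is almost surely unbounded.

**Example 3.** Suppose that $tG(t)$ is eventually nonincreasing. Then $\frac12tG(t)\log t\le\int_{\sqrt t}^tG\to0$, so the condition in the third row holds. For that row, failure in probability thus requires an irregular tail, such as those constructed in the proof of Theorem 3.

## 4. Appendix 1

We assume (i)–(v). The letter $C$ denotes constants depending only on $F$, $k$ and $d$.

The centers $b_j$ are distinct and their cells have positive mass. We can therefore fix $\eta,c_0>0$ and closed balls $O_j$ with $F(O_j)\ge2c_0$ such that, whenever $|a-b|\le3\eta$, the centers of $a$ are distinct, $O_j\subset A_j(a)$, and the Hessian of $W$ at $a$ is at least $8c_0I$.

Put $H(x)=1+|x|$. For $|a-b|\le\eta$ and $0<r\le2\eta$, let $S(a,r)$ be the set of $x$ whose cell index under $a+h$ differs from that under $a$ for some $|h|\le r$. For $|h|\le r$ define

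$$R(x,a,h)=\psi(x,a+h)-\psi(x,a)-h'\Delta(x,a)=\int_0^1h'\{\Delta(x,a+sh)-\Delta(x,a)\}\,ds.\tag{15}$$

We always have $R\le|h|^2$, and $R=|h_j|^2$ on $A_j(a)\setminus S(a,r)$. Moreover

$$|\Delta(\cdot,a+h)|\le CH,\qquad|\Delta(\cdot,a+h)-\Delta(\cdot,a)|\le2r+CH1_{S(a,r)}.\tag{16}$$

Taylor's theorem gives

$$FR(\cdot,a,h)\ge4c_0|h|^2,\qquad FR(\cdot,a,h)=h'\Gamma h/2+o(|h|^2)\ \text{ as }(a,h)\to(b,0).\tag{17}$$

Optimal centers are the means of their cells. Hence $F_n\Delta(\cdot,b_n)=0$, and $w_n(h)=F_nR(\cdot,b_n,h)$ when $Q_n=F_n$.

In Lemmas 1 to 3, $Q_n$ is nonrandom and $d_2(Q_n,F)\to0$, where $d_2$ is the Mallows (quadratic Wasserstein) distance. Equivalently, $Q_n\to F$ weakly and $|x|^2$ is uniformly integrable (Bickel and Freedman (1981)). The resample $X_1^*,\dots,X_m^*$ is drawn from $Q_n$, with empirical distribution $Q^*$. Its centers $b^*$ are labelled to be closest to the optimal centers $a_n$ of $Q_n$. Put

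$$Z=\sqrt m\,(b^*-a_n),\qquad\mathbb G=\sqrt m\,(Q^*-Q_n).$$

Call the resample *near* if $|b^*-a_n|\le\eta$, and *far* otherwise. The first lemma uses the continuity argument of Pollard (1982b).

**Lemma 1.** *After relabelling, $a_n\to b$. There is an $\varepsilon\in(0,1]$, depending only on $F$, such that for every large $\rho$ and some $c=c(\rho)>0$,*

$$P^*\Big(\text{far},\ \sum_i|X_i^*|^21\{|X_i^*|>\rho\}\le\varepsilon m\Big)=O(e^{-cm}).$$

*In particular $P^*(\text{far})\to0$.*

**Proof.** Suppose that $W(a^{(i)})\to W(b)$. Along a subsequence, each center converges or tends to infinity. By Fatou's lemma the finite limits have cost at most $W(b)$. Fewer than $k$ centers have a larger cost, since $F$ has a density. So the limit is a relabelling of $b$.

The function $\psi(\cdot,a)^{1/2}$ is 1-Lipschitz, so $|(Q\psi(\cdot,a))^{1/2}-W(a)^{1/2}|\le d_2(Q,F)$ for all $a$. This proves that $a_n\to b$. It also gives an $\varepsilon$ such that, if $d_2(Q,F)\le4\sqrt\varepsilon$, every minimizer under $Q$ is within $\eta/2$ of a relabelling of $b$.

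Take $\rho$ with $F[|x|^2;|x|>\rho]\le\varepsilon$. Partition the ball of radius $\rho$ into finitely many sets with $F$-null boundaries and diameters at most $\sqrt\varepsilon$. Map each set to one of its points, and map the outside of the ball to 0. This moves $F$ by at most $\sqrt{2\varepsilon}$ in $d_2$. The same holds for $Q^*$ when the displayed sum is at most $\varepsilon m$.

The two images are within $\sqrt\varepsilon$ of each other unless one of finitely many frequencies differs from its $F$-probability by a fixed amount. By Hoeffding's inequality this has probability $O(e^{-cm})$, which proves the bound. Markov's inequality then gives $\limsup P^*(\text{far})\le F[|x|^2;|x|>\rho]/\varepsilon$. Let $\rho\to\infty$. ∎

We fix $\kappa=\varepsilon/6$, and write $\Sigma_M=M^{-1}VM^{-1}$.

**Lemma 2.** *If $Q_n$ has curvature $M$, then $Z$ converges weakly to $N(0,\Sigma_M)$, and $|Z|^21_{\rm near}$ is uniformly integrable.*

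**Proof.** Let

$$\xi=\sup_{0<|h|\le\eta}|\mathbb G\{\psi(\cdot,a_n+h)-\psi(\cdot,a_n)\}|/|h|.$$

If the resample is near and $h=b^*-a_n$ has $|h|\ge m^{-1/2}$, optimality gives $c_0|h|^2\le w_n(h)\le\xi|h|/\sqrt m$. Thus $|Z|1_{\rm near}\le1+\xi/c_0$.

The class defining $\xi$ has envelope $CH$. Split its members according to $H\le y$ or $H>y$. By Proposition 1, $\xi\le\xi_1+\xi_2$, where $E^*\xi_1^4\le Cy^4$ and $E^*\xi_2^2\le CQ_n[H^2;H>y]$. Hence $\xi^2$ is uniformly integrable. By Lemma 1, $Z$ is also tight.

Fix $y$ and $r$. By (15) and (16), for large $n$ the functions

$$\sqrt m\{\psi(\cdot,a_n+t/\sqrt m)-\psi(\cdot,a_n)\}-t'\Delta(\cdot,b),\qquad|t|\le y,$$

have envelope $y(2r+CH1_{S(b,r)})$. As $r\downarrow0$, the closures of $S(b,r)$ decrease to a subset of the cell boundaries, which are $F$-null. So the $L^2(Q_n)$ norm of the envelope tends to zero as $n\to\infty$ and then $r\to0$. Proposition 1 and (6) now give, uniformly for bounded $t$,

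$$mQ^*\{\psi(\cdot,a_n+t/\sqrt m)-\psi(\cdot,a_n)\}=t'Mt/2+t'\mathbb G\Delta(\cdot,b)+o_P(1).$$

By Lindeberg's theorem, $\mathbb G\Delta(\cdot,b)$ converges weakly to $N(0,V)$. The tight vector $Z$ minimizes the left side. Comparing it with the minimizer of the quadratic gives $Z=-M^{-1}\mathbb G\Delta(\cdot,b)+o_P(1)$. ∎

**Lemma 3.** *Let $Q_n$ have curvature $M$, and form $\hat\Sigma$ by resampling from $Q_n$.*

*(a) If (7) and (8) hold, then $\hat\Sigma\to\Sigma_M$ in $P^*$-probability.*

*(b) Let $y_n\to\infty$ and $\pi=P^*(|b^*-a_n|^2\ge y_n)$. If $\min(B,my_n)\pi\ge c>0$, then*

$$\liminf P^*(\operatorname{tr}\hat\Sigma\ge\operatorname{tr}\Sigma_M+c/4)>0.$$

*When $B=\infty$, $\hat\Sigma$ is nonrandom and both conclusions are deterministic.*

**Proof.** Let $Z_1,\dots,Z_B$ be the replicates of $Z$. When $B=\infty$, read averages as expectations. By Lemma 2 and the weak law for uniformly integrable arrays, the averages of $1_{\rm near}$, $Z_s1_{\rm near}$ and $Z_sZ_s'1_{\rm near}$ converge in probability to $1$, $0$ and $\Sigma_M$.

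(a) It suffices to show that the average of $|Z_s|^21_{\rm far}$ tends to zero in probability. Take $\rho$ as in Lemma 1, and so large that $Q_n[|x|^2;|x|>\rho]\le\kappa/2$. Let

$$Y(x)=|x|^21\{\rho^2<|x|^2\le\kappa m\},\qquad T=\sum_iY(X_i^*).$$

Using $e^y-1\le2y$ on $[0,1]$ and (7), we get

$$\log E^*e^{\theta T}\le mQ_n(e^{\theta Y}-1)\le2m\theta\,Q_nY+o(\ell)\le\ell$$

for large $n$. Since $\theta\varepsilon m=3\ell$, it follows that $P^*(T>\varepsilon m)\le\beta^{-2}$. By Lemma 1 and (8),

$$\beta P^*(\text{far})\le O(m^2e^{-cm})+\beta^{-1}+m\beta\,Q_n(|x|^2>\kappa m)\to0.$$

If $B\le m^2$, then with probability tending to one no resample is far.

If $B>m^2$, we use that the centers lie in the convex hull of the resample. This gives $|b^*-a_n|^2\le Cm+C\sum_i|X_i^*|^21\{|X_i^*|^2>\kappa m\}$, and so

$$E^*|Z|^21_{\rm far}\le Cm^2P^*(\text{far})+Cm^2Q_n[|x|^2;|x|^2>\kappa m]\to0.$$

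(b) We have $\operatorname{tr}\hat\Sigma=B^{-2}\sum_{s<s'}|Z_s-Z_{s'}|^2$. Pairs of near resamples contribute $\operatorname{tr}\Sigma_M+o_P(1)$. Since $B\pi\ge c$, Proposition 4 shows that, with probability at least $c/(4+4c)$, a fraction at least $\pi/2$ of the resamples have $|b^*-a_n|^2\ge y_n$. Their pairs with near resamples then contribute at least

$$(1-o_P(1))\,\frac\pi2\,m(\sqrt{y_n}-\eta)^2\ge(1-o_P(1))\,\frac c2.\qquad∎$$

The next lemma gives the probability that an outlier takes a center.

**Lemma 4.** *Let $Q|x|^2\le v$, let $1\le r\le m$, and let $E\subset\{|x|^2>8vm/r\}$ have $Q(E)=p$. Suppose that $r=1$ or that $E$ is a single point. For $m$ draws from $Q$,*

$$P^*\Big(|b^*|>\tfrac12\inf_{x\in E}|x|\Big)\ge\frac12\binom mrp^r(1-p)^{m-r}.$$

**Proof.** Condition on exactly $r$ draws falling in $E$. They all equal one point $x$. The other draws come from $Q(\cdot\mid E^c)$, whose second moment is at most $v$, because $|x|^2>v$ on $E$. With probability at least $1/2$, their squared lengths sum to at most $2vm$.

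In that case, any set of centers containing $0$ and $x$ has total cost at most $2vm$. Centers that all have length at most $|x|/2$ have total cost at least $r|x|^2/4>2vm$, so they are not optimal. ∎

It remains to find the curvature of $F_n$ down to the scale $1/n$. We first work at a fixed $a$.

**Lemma 5.** *There is a finite measure $\mu$ on $[1,\infty)$, of mass at least 1 and with $\int t\,d\mu<\infty$, such that*

$$F[\varphi(H);S(a,r)]\le Cr\int\varphi\,d\mu$$

*for all nondecreasing $\varphi\ge0$, $|a-b|\le\eta$ and $r\le2\eta$. If $F$ is separated, then $F(S(a,r))=o(r)$ as $(a,r)\to(b,0)$.*

**Proof.** If $x\in A_i(a)\cap A_j(a+h)$ with $i\ne j$ and $|h|\le r$, then $0\le|x-a_j|^2-|x-a_i|^2\le CrH(x)$. Write the bisector of $a_i$ and $a_j$ as $\{x:x'z=s\}$, with $|z|=1$. For some constant $C_1\ge1$ we then have $|s|\le C_1$ and $|x'z-s|\le C_1rH(x)$.

Put $\rho_0=4C_1$. Inside the ball of radius $\rho_0$, these points fill a volume at most $Cr$, and $f$ is bounded. For $|x|=\rho>\rho_0$, the direction $y=x/\rho$ satisfies $|y'z-s/\rho|\le2C_1r$, where $|s/\rho|\le1/4$. Such directions have surface measure at most $Cr$. By polar coordinates,

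$$F[\varphi(H);S(a,r)]\le Cr\Big\{\varphi(1+\rho_0)+\int_{\rho_0}^\infty\varphi(1+\rho)\rho^{d-1}g(\rho)\,d\rho\Big\}.$$

The expression in braces defines $\mu$, and (iv) gives its finite first moment.

Now let $F$ be separated, and fix $\rho$. The set $S(a,r)\cap\{|x|\le\rho\}$ has volume $O(r)$. The supremum of $f$ over it tends to zero as $(a,r)\to(b,0)$, since all its limit points lie on cell boundaries. The rest of $S(a,r)$ has mass at most $Cr\,\mu(t>\rho)$. Let $\rho\to\infty$. ∎

Put $\omega(L)=\int\min(t,t^2/L)\,d\mu(t)$, which tends to zero as $L\to\infty$.

**Lemma 6.** *Let $\tilde F\le2F$ be a probability measure, and let $\tilde F_n$ be the empirical distribution of $n$ draws from it. For $|a-b|\le\eta$, $1/n\le\delta\le2\eta$ and $0<\zeta\le1$,*

$$P\Big(\sup_{\delta\le|h|\le2\eta}\frac{|(\tilde F_n-\tilde F)R(\cdot,a,h)|}{|h|^2}>\zeta\Big)\le C\zeta^{-2}\omega(n\delta).$$

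**Proof.** Cover the range of $h$ by the shells $r/2\le|h|\le r$, with $r=2^{1-i}\eta\ge\delta$ and $i\ge0$. Put

$$E_r=S(a,r)\cap\{H>nr\},\qquad I_r=(nr)^{-1}\int\min(t,nr)^2\,d\mu.$$

Summing geometric series gives $\sum_rI_r\le4\omega(n\delta)$.

We use (15), (16) and Lemma 5 three times. First, the probability that $E_r$ contains a draw is at most $Cnr\,\mu(t>nr)\le CI_r$. Second, on the shell,

$$\tilde F[|R|;E_r]/|h|^2\le C\int_{t>nr}t\,d\mu\le C\omega(n\delta).$$

We may assume that this is at most $\zeta/2$, since otherwise the lemma is trivial. Third, the functions $R1_{E_r^c}/|h|^2$ have envelope $C+Cr^{-1}\min(H,nr)1_{S(a,r)}$, whose second moment is at most $CnI_r$. By Proposition 1, the supremum of $|\tilde F_n-\tilde F|$ over them exceeds $\zeta/2$ with probability at most $C\zeta^{-2}I_r$. Sum over $r$. ∎

We now pass from a fixed $a$ to the random point $b_n$. A union bound would lose the sharp range of $m$. We use instead a change of variables of the kind behind exact density formulas for M-estimators (Skovgaard (1990)), applied only to observations well inside the cells.

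**Lemma 7.** *(a) Suppose that $m=o(n^2)$ or that $F$ is separated. Then every subsequence has a further subsequence along which $F_n$ almost surely has curvature $\Gamma$.*

*(b) Call $a$ $L$-good if $S(a,L/n)$ contains no observation and $F_nR(\cdot,a,h)\ge c_0|h|^2$ for all $|h|\le2\eta$. For every sufficiently large $L$,*

$$\liminf_nP(|b_n-b|\le\eta\text{ and }b_n\text{ is }L\text{-good})>0.$$

**Proof.** Let $\mathcal G$ be the $\sigma$-field that records which observations lie in each $O_j$, together with the values of all the other observations. Let $\Omega_n\in\mathcal G$ be the event that each $O_j$ contains at least $c_0n$ observations. Then $P(\Omega_n)\to1$.

Let $|a-b|\le\eta$. On $O_j$ we have $R=|h_j|^2$, and $O_j$ does not meet $S(a,r)$. Hence the function $F_nR(\cdot,a,h)$, and the event that $S(a,r)$ contains an observation, are determined by $\mathcal G$.

Let $T=(T_1,\dots,T_k)$, where $T_j$ is the sum of the observations in $O_j$. Then

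$$\frac n2F_n\Delta(\cdot,a)=\Lambda(a)-T,\qquad\Lambda_j(a)=nF_n(A_j(a))\,a_j-\sum_{X_i\in A_j(a)\setminus O_j}X_i.\tag{18}$$

The map $\Lambda$ is determined by $\mathcal G$ and is affine on each of finitely many pieces. On $\Omega_n$ its Jacobian lies between $(c_0n)^{kd}$ and $n^{kd}$.

Given $\mathcal G$, the $T_j$ are independent sums of independent vectors with the bounded densities $f1_{O_j}/F(O_j)$. By Proposition 2, on $\Omega_n$ and for large $n$, the conditional density $p_n$ of $T$ satisfies

$$p_n\le Cn^{-kd/2},\qquad p_n(z)\ge c_yn^{-kd/2}\ \text{ if }|z-E(T\mid\mathcal G)|\le y\sqrt n,\tag{19}$$

where $c_y>0$ for each fixed $y$.

(a) Let $\mathcal E_n$ be a random subset of $\{|a-b|\le\eta\}$ determined by $\mathcal G$. Since $T=\Lambda(b_n)$, the upper bounds on the Jacobian and on $p_n$, with Fubini's theorem, give

$$P(b_n\in\mathcal E_n,\ |b_n-b|\le y/\sqrt n,\ \Omega_n)\le Cn^{kd/2}\int_{|a-b|\le y/\sqrt n}P(a\in\mathcal E_n)\,da.$$

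By Theorem 1, it follows that

$$\sup_{|a-b|\le n^{-1/4}}P(a\in\mathcal E_n)\to0\quad\text{implies}\quad P(b_n\in\mathcal E_n)\to0.\tag{20}$$

Combining (20) with Lemma 6, for any $\delta_n\to0$ with $n\delta_n\to\infty$ we obtain

$$\sup_{\delta_n\le|h|\le2\eta}|w_n(h)-FR(\cdot,b_n,h)|/|h|^2\to0\quad\text{in probability}.$$

By (17), this gives both parts of (6), with $M=\Gamma$, in the range $|h|\ge\delta_n$.

If $m=o(n^2)$, choose $\delta_n$ so that also $m\delta_n^2\to0$. The range $|h|\le\delta_n$ is then negligible, because $0\le w_n(h)\le|h|^2$.

If $F$ is separated, Lemma 5 lets us take $n\delta_n\to\infty$ so slowly that $nF(S(a,\delta_n))\to0$ uniformly for $|a-b|\le n^{-1/4}$. By (20), $S(b_n,\delta_n)$ contains no observation with probability tending to one. For $|h|\le\delta_n$ we then have

$$w_n(h)=\sum_jF_n(A_j(b_n))|h_j|^2=h'Dh/2+o_P(1)|h|^2,$$

and $D=\Gamma$. In both cases, passing to a subsequence completes the proof.

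(b) Fix $a$ with $|a-b|\le n^{-1/2}$, and put $S=S(a,L/n)$. By Lemma 5, $F(S)\le CL/n$. So for large $n$, $S$ contains no observation with probability at least $e^{-2CL}$.

Given this event, the sample is drawn from $\tilde F=F(\cdot\mid S^c)\le2F$. From $R\le|h|^2$ and (17),

$$\tilde FR(\cdot,a,h)\ge(4c_0-CL/n)|h|^2\ge2c_0|h|^2.$$

Take $L$ so large that the bound in Lemma 6, with $\zeta=c_0$ and $\delta=L/n$, is at most $1/2$. Then, with conditional probability at least $1/2$, we have $F_nR\ge c_0|h|^2$ for $L/n\le|h|\le2\eta$. For $|h|\le L/n$ the same inequality holds on $\Omega_n$, because $F_nR=\sum_jF_n(A_j(a))|h_j|^2$. Thus there is a $p>0$ such that, for large $n$ and all these $a$,

$$P(\Omega_n,\ a\text{ is }L\text{-good})\ge2p.$$

By (18), $\Lambda(a)-E(T\mid\mathcal G)=\frac n2E(F_n\Delta(\cdot,a)\mid\mathcal G)$. Its second moment is at most $Cn$, since $|F\Delta(\cdot,a)|\le Cn^{-1/2}$. Choose $y$ so that its length exceeds $y\sqrt n$ with probability at most $p$.

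On $\Omega_n$, let $\mathcal E$ be the set of $L$-good points $a$ with $|a-b|\le n^{-1/2}$ and $|\Lambda(a)-E(T\mid\mathcal G)|\le y\sqrt n$. Off $\Omega_n$, let $\mathcal E$ be empty. The expected volume of $\mathcal E$ is at least a constant times $n^{-kd/2}$.

The map $\Lambda$ is injective on $\mathcal E$, because for $a,\tilde a\in\mathcal E$,

$$\frac2n(\tilde a-a)'\{\Lambda(\tilde a)-\Lambda(a)\}=F_nR(\cdot,a,\tilde a-a)+F_nR(\cdot,\tilde a,a-\tilde a)\ge2c_0|\tilde a-a|^2.$$

The lower bounds on the Jacobian and on $p_n$ therefore give

$$P(T\in\Lambda(\mathcal E))\ge c_yn^{-kd/2}(c_0n)^{kd}\,E\operatorname{vol}(\mathcal E),$$

which is bounded away from zero.

If $T=\Lambda(a)$ with $a\in\mathcal E$, then $F_n\Delta(\cdot,a)=0$. Since $a$ is $L$-good, it is the unique minimizer of the sample criterion within distance $2\eta$ of $a$. Hence $b_n=a$ whenever $|b_n-b|\le\eta$, an event whose probability tends to one. ∎

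The last lemma shows that (i)–(v) allow any radial tail with a continuous density and a finite second moment.

**Lemma 8.** *Let $F^{(1)}$ be spherically symmetric, with a continuous density and a finite second moment. There are a compactly supported $F^{(0)}$ and a $p>0$ such that $(1-p)F^{(0)}+pF^{(1)}$ satisfies (i)–(v).*

**Proof.** Let $F^{(0)}$ be an equal mixture of $k$ continuous densities, supported in balls of radius $\rho$ about $k$ fixed distinct points. Its optimal cost is at most $\rho^2$, so each of these points has an optimal center within distance $(1+\sqrt k)\rho$. For small $\rho$, each ball therefore lies inside its own cell. The unique optimum $b^{(0)}$ consists of the $k$ component means, and the Hessian there is $(2/k)I$.

Conditions (ii)–(iv) hold for $F^{(1)}$, with $g$ its radial density, and hence for the mixture. As $p\to0$, the optimal centers of the mixture tend to $b^{(0)}$, by Lemma 1 applied to $F^{(0)}$. The criterion of $F^{(1)}$ has a bounded Hessian near $b^{(0)}$. So for small $p$ the criterion of the mixture is strongly convex on a fixed ball about $b^{(0)}$. This gives (i) and (v). ∎

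## 5. Appendix 2

This section states the standard results used above.

Consider a class of functions, each affine on the members of a partition of $\mathbb R^d$ into at most $N$ sets, where each set is an intersection of at most $N$ open or closed half-spaces. The subgraphs form a Vapnik–Chervonenkis class whose index is bounded in terms of $N$ and $d$. Every class used above has this form, coordinate by coordinate and up to multiplication by one fixed indicator, with $N$ depending only on $k$. This is because $|x|^2$ cancels in differences of $\psi$. The classes have Borel parametrizations by Euclidean sets, so their suprema are universally measurable.

**Proposition 1 (van der Vaart and Wellner (1996), Theorems 2.6.7, 2.14.1 and 2.14.5).** *Let $\mathcal F$ be such a class, with envelope $U$, and let $\mathbb G$ be the empirical process of $m$ draws from $Q$. With $C$ depending only on $N$ and $d$,*

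$$E\sup_{\varphi\in\mathcal F}|\mathbb G\varphi|^2\le C\,QU^2,\qquad E\sup_{\varphi\in\mathcal F}|\mathbb G\varphi|^4\le C\{(QU^2)^2+QU^4/m\}.$$

**Proposition 2 (Bhattacharya and Ranga Rao (1976), Theorem 19.1).** *Let $Y_1,Y_2,\dots$ be independent vectors with a common bounded density and finite covariance. The density of $N^{-1/2}\sum_{i\le N}(Y_i-EY_i)$ converges uniformly to that of $N(0,\mathrm{Cov}\,Y_1)$.*

A positive sequence $c_n$ is *regularly varying* with index $\gamma$ if $c_{\lfloor sn\rfloor}/c_n\to s^\gamma$ for all $s>0$.

**Proposition 3 (Bingham, Goldie and Teugels (1987), Sections 1.5 and 1.9).** *If $c_n$ is regularly varying, so is the function $t\mapsto c_{\lfloor t\rfloor}$. If $\gamma>0$, this function has a regularly varying asymptotic inverse of index $1/\gamma$. If $q$ is regularly varying with index $-\alpha<0$, then $q(t/y)\le2y^{\alpha+1}q(t)$ whenever $y\ge1$ and $t/y$ is large (Potter). If $\alpha>1$, then $\int_t^\infty q\sim tq(t)/(\alpha-1)$ (Karamata).*

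**Proposition 4 (Paley–Zygmund inequality).** *A binomial variable with mean $y$ is at least $y/2$ with probability at least $y/(4+4y)$.*
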